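\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{Conditional expectation from every equidistributed sequence using generic observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel methods recover a smoothed conditional expectation from any equidistributed sequence. It is known that no method always recovers the conditional expectation itself, even if the covariate is uniformly distributed. We show that this obstruction disappears when the observation map carries a single, arbitrarily small, smooth random perturbation. The method is to use the smallest bandwidth at which the kernel density estimate of the covariates stays below a known bound on their density $p$. If the conditional measures have no atoms, then for every equidistributed sequence the estimate converges to the true conditional expectation, in probability over the perturbation. No mixing, no rate of equidistribution and no regularity of the target is needed, and delay-coordinate maps are allowed. The bound on $p$ can be relaxed to a bound on $\int\Psi(p)$, with $\Psi$ convex, precisely when $\limsup_{t\to\infty}\log\Psi(t)/(t\log t)=\infty$. Counterexamples show that the randomness and the absence of atoms cannot be dropped, and that almost sure convergence is unattainable.
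\\ \emph{MSC 2020 classification}: 62G08, 62G07, 37M10, 46E22, 60B10
\\ \emph{Keywords}: Markov kernel, equidistribution, bandwidth selection, compactness, RKHS
\end{abstract}

\section{Introduction}\label{sec:intro}

A measuring device usually reports only a few coordinates of the state of a system. The best prediction of any other quantity from such a reading is a conditional expectation. When the states come from a deterministic orbit, they are far from independent, and often one knows only that their empirical distribution converges. Das \cite{Das} gave a kernel method for this situation. Its target is the conditional expectation smoothed at a fixed bandwidth $\delta$. The tuning of $\delta$, and the treatment of discontinuous targets, are left there as open problems. This paper gives a rule for $\delta$ that removes the smoothing in the limit, and identifies which integral bounds on the density of the readings make this possible.

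Let $\Omega$ be a compact metric space of states, with a Borel probability measure $\mu$. A continuous map $X:\Omega\to\R^d$ represents the device. Write $\mu_X=X_*\mu$, and let $\mu(\cdot|x)$ be the conditional measures on the fibres of $X$. For a Borel function $f:\Omega\to[0,1]$, we wish to find
\begin{equation}\label{eq:target}
\bar f(x):=\int_\Omega f(\omega)\,d\mu(\omega|x)
\end{equation}
from readings $x_n=X(\omega_n)$ and responses $y_n$. The objects $\Omega,\mu,X,f$ and the states $\omega_n$ are all unknown. We denote the unit mass at $\omega$ by $[\omega]$.

\begin{Assumption}\label{A:1}
The states $\omega_n\in\Omega$ and responses $y_n\in[0,1]$ are fixed sequences, and in the weak topology
\[
\mu_N:=\frac1N\sum_{n=1}^N[\omega_n]\to\mu,\qquad
\mu_N^y:=\frac1N\sum_{n=1}^N y_n[\omega_n]\to f\mu .
\]
\end{Assumption}

\paragraph{Examples} Assumption~\ref{A:1} covers the following situations.
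\begin{enumerate}
\item Product spaces: $\Omega$ is the product of an observed and a hidden space, $X$ is close to the first projection, $(\omega_n)$ is equidistributed, and $y_n=f(\omega_n)$. With the exact projection, this is the setting of \cite{Das}. It is enough that $f$ be continuous $\mu$-almost everywhere.
\item Noisy responses: $(\omega_n,y_n)$ is a typical path of a stationary ergodic process, and $f(\omega)=\E(y_1|\omega_1=\omega)$. Here $f$ need only be measurable.
\item Forecasting: $(\omega_n)$ is a typical orbit of an ergodic map, and $X$ consists of too few delays of a scalar signal to determine the state. Then \eqref{eq:target} is the least squares forecast of $f$.
\end{enumerate}

\paragraph{Challenges} The difficulty is that conditioning is not weakly continuous. On the unit square, with $X(z,y)=z$ and $f(z,y)=y$, consider the probability densities
\begin{equation}\label{eq:osc}
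1+(2y-1)\sin 2\pi jz,\qquad j=1,2,\ldots
\end{equation}
They converge weakly to $1$, and under each of them $X$ is uniform. Their conditional expectations $\frac12+\frac16\sin2\pi jz$ do not converge in $L^1$. An equidistributed sequence can imitate each of them in turn, for as long as is needed to mislead a given estimator.

This example needs the oscillations in all parts of a fibre to be in phase. A random perturbation of $X$ destroys that alignment. It does not stop the data from forming small clumps, which mislead an estimator equally well. Our main observation is that, after the perturbation, harmful clumps are visible in the readings alone: somewhere many of them overlap, and the density estimate has a high peak. A bandwidth at which there is no such peak can therefore be trusted.

\paragraph{Related work} There are three relevant lines of work. The first assumes quantitative control of the dependence in the data and obtains rates; see \cite{HSFS}, and \cite{KVR} for recent references.

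The second assumes only ergodicity or equidistribution. Adams and Nobel \cite{AN} and Nobel \cite{Nobel} proved that densities and regression functions cannot be estimated consistently from all ergodic processes. Morvai, Kulkarni and Nobel \cite{MKN} proved the same for regression from individual sequences with a uniform covariate, using a version of \eqref{eq:osc}. The positive results closest to ours assume a known Lipschitz constant \cite{YGKM} or a known bound on the variation \cite{NMK,MKN} of the target. From \cite{NMK,MKN} we take the idea of refining an estimate only as long as it respects a prior bound. Their bounds confine the target to a locally compact class in $L^1$. Ours is a bound on the size of the covariate density, which gives no such compactness and says nothing about $\bar f$.

The third line studies generic observations \cite{Takens,SYC}. Bara\'nski, Gutman and \'Spiewak \cite{BGS} showed that, for fewer delays than the lower Hausdorff dimension of an aperiodic invariant measure, a prevalent observable gives an absolutely continuous $\mu_X$ and conditional measures of positive dimension. That is the regime in which we work. Their conclusions there concern $\mu$ itself, and ours concern its approximation by data. Perturbing a worst-case input once, at random, is the viewpoint of smoothed analysis \cite{ST}.

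\paragraph{Outline} Section~\ref{sec:tech} states the bandwidth rule and the main theorem. Section~\ref{sec:closer} derives it from a compactness principle. Section~\ref{sec:numeric} uses the rule to tune the algorithm of \cite{Das}. Section~\ref{sec:example} gives the examples that establish sharpness. The remaining proofs are in Section~\ref{sec:app}.

\section{The technique}\label{sec:tech}

The map $X$ is drawn at random once, and the same map produces all the readings. The target \eqref{eq:target} is the conditional expectation given the map that was drawn. The symbols $\PP$ and $\E$ refer to this draw and to auxiliary random variables in the proofs. The states are not random.

\paragraph{Flexible observations} Let $h$ be a random element of $C(\Omega;\R^{d'})$. Call $u\in C(\Omega)$ a \emph{free direction} if the law of $h+ut$ converges in total variation to the law of $h$ as $t\to0$ in $\R^{d'}$. Call $h$ \emph{flexible} if, for any two disjoint compact subsets of $\Omega$, some free direction equals $1$ on the first and $0$ on the second.

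For an example, let $\Omega\subset\R^D$. Take countably many smooth functions that separate all pairs of disjoint compact sets in this way. List them, together with their products with the coordinate functions, as $u_1,u_2,\ldots$. For any continuous $h_0$ put
\begin{equation}\label{eq:series}
h=h_0+\sum_j \epsilon_j\xi_ju_j ,
\end{equation}
where the $\xi_j$ are independent and uniform on $[-1,1]^{d'}$, and $\epsilon_j>0$. Every $u_j$ is free. If the $\epsilon_j$ are small enough, then $h-h_0$ always lies in a prescribed $C^\infty$ neighbourhood of zero. By the Cameron--Martin theorem, one may instead add to $h_0$ a continuous Gaussian field whose reproducing kernel Hilbert space (RKHS) contains the smooth maps, such as a Mat\'ern field.

\begin{Assumption}\label{A:2}
One of the following holds.
\begin{enumerate}[(a)]
\item $X$ is flexible.
\item $X=(h,h\circ T,\ldots,h\circ T^{d-1})$, where $h$ is a flexible scalar function. The map $T:\Omega\to\Omega$ is continuous and at most countable-to-one, it preserves $\mu$, and its periodic points have measure zero.
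\end{enumerate}
\end{Assumption}

The last assumption says that a reading leaves a continuum of possible states.

\begin{Assumption}\label{A:3}
Almost surely, $\mu_X$ has a Lebesgue density $p$, and $\mu(\cdot|x)$ has no atoms for $\mu_X$-almost every $x$.
\end{Assumption}

This is automatic when the state has more dimensions than the reading.

\begin{lemma}\label{lem:dim}
Let $\Omega\subset\R^D$, and let $\mu$ vanish on all sets of Hausdorff dimension at most $d$. Suppose Assumption~\ref{A:2} holds with one of the two examples above, and that in case (b) the map $T$ is bi-Lipschitz. Then Assumption~\ref{A:3} holds.
\end{lemma}

Lemma~\ref{lem:dim} is a variant of known projection theorems \cite{Mattila,BGS}. A proof is included in Section~\ref{sec:pf:dim}.

\paragraph{Kernel smoothing} Let $k_\delta(x)=(\pi\delta)^{-d/2}\exp(-|x|^2/\delta)$. These kernels satisfy
\begin{equation}\label{eq:kernel}
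k_\delta*k_{\delta'}=k_{\delta+\delta'},\qquad \sup_{\delta>0}k_\delta(x)\le C_d|x|^{-d}.
\end{equation}
The density estimate and the Markov-normalized, or Nadaraya--Watson, estimate are
\begin{equation}\label{eq:NW}
p_{N,\delta}(x)=\frac1N\sum_{n=1}^Nk_\delta(x-x_n),\qquad
f_{N,\delta}(x)=\frac{\sum_{n=1}^Nk_\delta(x-x_n)\,y_n}{\sum_{n=1}^Nk_\delta(x-x_n)} .
\end{equation}
Norms $\norm{\cdot}_q$ and integrals without a named measure refer to Lebesgue measure on $\R^d$, which is written $|\cdot|$. We identify absolutely continuous measures with their densities.

\paragraph{Gauges} A \emph{gauge} is a convex function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$. A gauge is nondecreasing and superadditive, and $\Psi(t)/t$ is nondecreasing. Put $I_\Psi(g)=\int\Psi(g)$. We call $\Psi$ \emph{steep} if
\begin{equation}\label{eq:steep}
\limsup_{t\to\infty}\frac{\log\Psi(t)}{t\log t}=\infty .
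\end{equation}
Thus $e^{t^2}-1$ is steep, while $t^2$ and $e^t-1$ are not. For a finite positive measure $\sigma$, the quantities $I_\Psi(k_\delta*\sigma)$ and $\norm{k_\delta*\sigma}_\infty$ are continuous in $\delta$. They are nonincreasing, by \eqref{eq:kernel} and Jensen's inequality. If $\sigma$ has an atom and $\Psi$ is steep, both tend to infinity as $\delta\to0$.

\begin{theorem}\label{thm:1}
Let Assumptions~\ref{A:1}--\ref{A:3} hold, and fix $B>0$. Consider either of the following tests on $\delta$, with its associated event $A$:
\begin{enumerate}[(a)]
\item the test $\norm{p_{N,\delta}}_\infty\le B$, and $A=\{\norm{p}_\infty\le B\}$;
\item the test $I_\Psi(p_{N,\delta})\le B$ for a steep gauge $\Psi$, and $A=\{I_\Psi(p)<B\}$.
\end{enumerate}
Let $\delta_N$ be the smallest bandwidth that passes the test, or $1$ if there is none. Then $\delta_N\to0$ on $A$, and
\begin{equation}\label{eq:main}
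\norm{p_{N,\delta_N}-p}_1+\norm{f_{N,\delta_N}-\bar f}_{L^1(\mu_X)}\longrightarrow0
\quad\text{in probability on }A .
\end{equation}
The same holds for any data-dependent bandwidths $\delta_N'\ge\delta_N$ that tend to zero on $A$.
\end{theorem}

The proof is in Section~\ref{sec:closer}. Theorem~\ref{thm:3} will show that, if $\Psi$ is not steep, no estimator at all has this property for large $B$.

\paragraph{Remark} The rule does not use the responses. By the last sentence of the theorem, it can serve as a floor under any other selector whose bandwidths tend to zero. This costs little for independent samples. If $\norm{p}_\infty<B$, then any bandwidth sequence with $N\delta^{d/2}/\log N\to\infty$ eventually passes test (a), by \cite{EM}.

\medskip
The whole disintegration of $\mu$ is approximated as well. Let $\mu_N(\cdot|x)$ be the probability measure obtained by replacing $y_n$ with $[\omega_n]$ in $f_{N,\delta_N}(x)$, and let $W$ be the $1$-Wasserstein distance on $\Omega$.

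\begin{corollary}\label{cor:cond}
In the setting of Theorem~\ref{thm:1}, $\int W\big(\mu_N(\cdot|x),\mu(\cdot|x)\big)\,d\mu_X(x)\to0$ in probability on $A$.
\end{corollary}

This statement treats all continuous responses at once. It therefore covers responses that depend on the random map, such as the next value $h\circ T^d$ of the signal.

The density $p$ may be unbounded near the critical values of $X$. In that case the test can be applied locally.

\begin{corollary}\label{cor:local}
Let Assumptions~\ref{A:1}--\ref{A:3} hold, and let $U\subset\R^d$ be bounded and open. Let $\delta_N$ be the smallest $\delta\ge1/N$ with $\sup_Up_{N,\delta}\le B$. Then $\int_U|f_{N,\delta_N}-\bar f|\,d\mu_X\to0$ in probability, on the event that $p$ has essential supremum less than $B$ on some neighbourhood of $\overline U$.
\end{corollary}

Both corollaries are proved in Section~\ref{sec:pf:cor}.

\section{A closer look at Theorem~\ref{thm:1}}\label{sec:closer}

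Weak convergence together with a uniform bound on densities does not ordinarily imply convergence in $L^1$. Theorem~\ref{thm:1} rests on the fact that it does so for push-forwards under a generic map.

\begin{proposition}\label{prop:compact}
Let Assumptions~\ref{A:2} and \ref{A:3} hold, let $\Psi$ be steep, and let $B>0$. Let $\alpha_N$ be non-random positive measures on $\Omega$, of mass at most $1$, converging weakly to a measure $\alpha\le\mu$. Put
\[
\Err_N(X):=\sup\Big\{\norm{k_\delta*X_*(\alpha_N-\alpha)}_1\;:\;\delta>0,\ I_\Psi(k_\delta*X_*\alpha_N)\le B\Big\},
\]
with $\sup\emptyset=0$. Then $\E\,\Err_N(X)\to0$.
\end{proposition}

The admissible $\delta$ form a half-line, so the supremum can be taken over rational $\delta$. Hence $\Err_N$ is a Borel function on $C(\Omega;\R^d)$ with values in $[0,2]$.

We need two lemmas. The first concerns independent translations. For a measure $\sigma$ on $\R^d$, let $\sigma^t$ denote its translate by $t$.

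\begin{lemma}\label{lem:translate}
Given a steep gauge $\Psi$ and $R,B,c>0$, there is $\beta>0$ with the following property. Let $\sigma_i$ be finitely many positive measures on $[-R,R]^d$ whose sum $\sigma$ has mass at most $1$. Let $t_i$ be independent random vectors with a common density $w$ supported in $[-1,1]^d$, and put $\tilde\sigma=\sum_i\sigma_i^{t_i}$. If $\int\max_i(w*\sigma_i)\le\beta$, then
\[
\E\,\sup\Big\{\norm{k_\delta*(\tilde\sigma-w*\sigma)}_1\;:\;\delta>0,\ I_\Psi(k_\delta*\tilde\sigma)\le B\Big\}\le7c .
\]
\end{lemma}

Lemma~\ref{lem:translate} is proved in Section~\ref{sec:pf:translate}. It is motivated by a classical fact about infinitely divisible laws \cite[\S26]{Sato}: a non-constant limit of sums of many small, independent, nonnegative terms has a tail at least as heavy as that of some multiple of a Poisson variable. Such a tail decays like $\exp(-Ct\log t)$, and a steep gauge detects it. The lemma adds to this a concentration in space, and uniformity in $\delta$. The uniformity is needed because our bandwidth depends on the random map.

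The second lemma shows that independent translations can be inserted into $X$ with almost no change in its law.

\begin{lemma}\label{lem:split}
Let Assumptions~\ref{A:2} and \ref{A:3} hold, and let $c,\beta'>0$. There are finitely many continuous functions $\chi_i:\Omega\to[0,1]$, whose indices are divided into at most $d$ classes, with the following properties.
\begin{enumerate}[(i)]
\item $\sum_i\chi_i\le1$ and $\int\sum_i\chi_i\,d\mu\ge1-c$.
\item The densities $p_i$ of $X_*(\chi_i\mu)$ satisfy $\E\int\max_ip_i\le\beta'$.
\item For each $\eta\in(0,1]$ there are a random continuous map $X^\eta$ and random vectors $t_i$ such that $X^\eta=X+t_i$ on $\{\chi_i>0\}$. Each $t_i$ is uniform on $[-\eta,\eta]^d$. The family $(t_i)$ is independent of $X$, and the $t_i$ within one class are independent.
\item The law of $X^\eta$ converges to that of $X$ in total variation as $\eta\to0$.
\end{enumerate}
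\end{lemma}

Lemma~\ref{lem:split} is proved in Section~\ref{sec:pf:split}.

\paragraph{Proof of Proposition~\ref{prop:compact}} Fix $c>0$. Choose $R$ such that $X(\Omega)\subset[-R,R]^d$ with probability at least $1-c$. Take $\beta$ from Lemma~\ref{lem:translate}, and apply Lemma~\ref{lem:split} with $\beta'=c\beta$. Fix $\eta$, let $w$ be the uniform density on $[-\eta,\eta]^d$, and put
\[
\sigma_{i,N}=X_*(\chi_i\alpha_N),\qquad\sigma_i=X_*(\chi_i\alpha)\le p_i .
\]
For each $X$ we have $\sigma_{i,N}\to\sigma_i$ weakly. Approximating $w$ in $L^1$ by continuous functions of compact support gives
\begin{equation}\label{eq:wconv}
\norm{w*(\sigma_{i,N}-\sigma_i)}_1\to0\qquad(N\to\infty).
\end{equation}
Since $\max_i(w*\sigma_i)\le w*\max_ip_i$, it follows that $\limsup_N\E\int\max_i(w*\sigma_{i,N})\le c\beta$. By Markov's inequality, the event
\[
G_N=\Big\{X(\Omega)\subset[-R,R]^d,\ \int\max_i(w*\sigma_{i,N})\le\beta\Big\}
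\]
satisfies $\limsup_N\PP(G_N^c)\le2c$.

We have $X^\eta_*(\chi_i\alpha_N)=\sigma_{i,N}^{t_i}$ and $X^\eta_*(\chi_i\alpha)=\sigma_i^{t_i}$. So for every $\delta$, with $J$ ranging over the classes,
\begin{equation}\label{eq:decomp}
\begin{split}
\norm{k_\delta*X^\eta_*(\alpha_N-\alpha)}_1\le{}&\int\Big(1-\sum_i\chi_i\Big)\,d(\alpha_N+\alpha)
+\sum_J\Big\|k_\delta*\sum_{i\in J}\big(\sigma_{i,N}^{t_i}-w*\sigma_{i,N}\big)\Big\|_1\\
&+\sum_i\norm{w*(\sigma_{i,N}-\sigma_i)}_1+\sum_i\norm{w*\sigma_i-\sigma_i^{t_i}}_1 .
\end{split}
\end{equation}
The first term has limit at most $2c$, and the third tends to zero by \eqref{eq:wconv}. Only the second depends on $\delta$. If $I_\Psi(k_\delta*X^\eta_*\alpha_N)\le B$, then the same inequality holds for the smaller measure $\sum_{i\in J}\sigma_{i,N}^{t_i}$. On $G_N$ we can therefore condition on $X$ and apply Lemma~\ref{lem:translate} to each class. Off $G_N$ we use $\Err_N\le2$. This gives
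\[
\limsup_N\E\,\Err_N(X^\eta)\le(6+7d)c+\E\sum_i\norm{w*\sigma_i-\sigma_i^{t_i}}_1 .
\]
Now let $\eta\to0$. The last term tends to zero by bounded convergence, because translation is continuous in $L^1$. By Lemma~\ref{lem:split}(iv), $\E\,\Err_N(X^\eta)-\E\,\Err_N(X)$ tends to zero uniformly in $N$. Thus $\limsup_N\E\,\Err_N(X)\le(6+7d)c$, and $c$ was arbitrary. \qed

\paragraph{Proof of Theorem~\ref{thm:1}} For fixed $X$ and $\delta$, the functions $p_{N,\delta}$ are uniformly bounded and converge to $k_\delta*p$, both uniformly and in $L^1$. In case (a), on $A$, we have $k_\delta*p<B$ everywhere because $p$ has compact support. As $k_\delta*p$ is continuous and vanishes at infinity, its supremum is less than $B$. In case (b), $\Psi$ is Lipschitz on bounded intervals, so on $A$
\[
I_\Psi(p_{N,\delta})\to I_\Psi(k_\delta*p)\le I_\Psi(p)<B .
\]
In both cases every fixed $\delta$ eventually passes the test. Hence $\delta_N\to0$ on $A$, and every $\delta_N'\ge\delta_N$ passes the test for large $N$.

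A probability density bounded by $B$ satisfies $I_\Psi\le\Psi(B)/B$ for every gauge. So Proposition~\ref{prop:compact} applies to either test. Let $\alpha_N\le\mu_N$ be any non-random positive measures converging weakly to some $\alpha$. A bandwidth that passes the test for $\mu_N$ also passes it for $\alpha_N$. Moreover $k_\delta*X_*\alpha\to X_*\alpha$ in $L^1$ as $\delta\to0$, since $X_*\alpha\le p$. Therefore
\begin{equation}\label{eq:strong}
\norm{k_{\delta_N'}*X_*\alpha_N-X_*\alpha}_1\to0\quad\text{in probability on }A .
\end{equation}
Taking $\alpha_N=\mu_N$ and $\alpha_N=\mu_N^y$ shows that $p_{N,\delta_N'}\to p$ and $f_{N,\delta_N'}\,p_{N,\delta_N'}\to\bar fp$ in this sense. Finally, since $0\le f_{N,\delta}\le1$,
\begin{equation}\label{eq:ratio}
|f_{N,\delta}-\bar f|\,p\le|p-p_{N,\delta}|+|f_{N,\delta}\,p_{N,\delta}-\bar fp| .
\end{equation}
Integrating \eqref{eq:ratio} proves \eqref{eq:main}. \qed

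\section{Numerical implementation}\label{sec:numeric}

The method of \cite{Das} represents the estimate in an RKHS by solving a regularized linear inverse problem. The following is that method, with Gaussian kernels and with the bandwidth and the regularization both supplied by Theorem~\ref{thm:1}.

\begin{algo}\label{algo:1}
Self-tuned RKHS estimate of the conditional expectation.
\begin{itemize}
\item \textbf{Input.} Pairs $(x_n,y_n)\in\R^d\times[0,1]$, for $1\le n\le N$.
\item \textbf{Parameters.} A density bound $B$, a Gaussian kernel $\kappa$ of fixed width, and an integer $M\le N$.
\item \textbf{Output.} The function $g_N=\sum_{j=1}^Ma_j\kappa(\cdot,x_j)$.
\item \textbf{Steps.}
\begin{enumerate}
\item Find the smallest $\delta_N$ with $\norm{p_{N,\delta_N}}_\infty\le B$, and set $\delta=2\delta_N$.
\item Form the $N\times N$ Markov matrix $G_{ij}=k_\delta(x_i-x_j)/\sum_lk_\delta(x_i-x_l)$.
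\item Form the $N\times M$ matrix $K_{ij}=\kappa(x_i,x_j)$.
\item Find the vector $a\in\R^M$ that minimizes
\begin{equation}\label{eq:objective}
\frac1N\,|GKa-GGy|^2+\delta M|a|^2 .
\end{equation}
\end{enumerate}
\end{itemize}
\end{algo}

\begin{theorem}\label{thm:2}
Let Assumptions~\ref{A:1}--\ref{A:3} hold, and let $M=M_N\to\infty$ at any speed. Then
\[
\int\min\big(1,|g_N-\bar f|\big)\,d\mu_X\to0\quad\text{in probability on }\{\norm{p}_\infty\le B\}.
\]
\end{theorem}

In particular $g_N$, truncated to $[0,1]$, converges to $\bar f$ in $L^2(\mu_X)$ in the same sense. There is a single limit $N\to\infty$, and $\bar f$ need not be continuous or belong to the RKHS. Theorem~\ref{thm:2} is proved in Section~\ref{sec:pf:2}.

\section{Examples}\label{sec:example}

The examples in this section show that the hypotheses of Theorem~\ref{thm:1} are limits on every method of estimation.

\subsection{Sharpness}

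Let $\Omega=[0,1]^d\times[0,1]$, with points $(z,y)$ and Lebesgue measure $m$. Take $f(z,y)=y$ and $y_n=f(\omega_n)$. Let $\calN$ be the set of $C^2$ maps $X(z,y)=z+g(z,y)$ such that $|g|\le1/4$, $\Lip g\le1/2$, and the second partial derivatives of $g$ are bounded by $1$. By \eqref{eq:series}, $\calN$ carries flexible laws.

For $X\in\calN$, the map $(z,y)\mapsto(X(z,y),y)$ is injective with Jacobian at least $2^{-d}$. So under $m$,
\begin{equation}\label{eq:joint}
(X,y)\text{ has a density at most }2^d,\text{ supported in }V\times[0,1],\qquad V:=[-\tfrac14,\tfrac54]^d .
\end{equation}
Assumption~\ref{A:3} therefore holds for every $\mu\ll m$, and $p$ is bounded whenever $d\mu/dm$ is.

By an \emph{estimator} we mean any measurable rule that produces a function $F_N:\R^d\to[0,1]$ from $(X,\omega_1,\ldots,\omega_N)$. It is thus allowed to see the map and the hidden states. Its \emph{error} is $\norm{F_N-\bar f}_{L^1(\mu_X)}$.

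\begin{theorem}\label{thm:3}
Let $X$ have any law on $\calN$.
\begin{enumerate}[(i)]
\item Let $\Psi$ be a gauge that is not steep, and let $B$ be large enough in terms of $\Psi$ and $d$. For every estimator there are a measure $\mu$ with bounded density and a $\mu$-equidistributed sequence for which the error does not tend to zero in probability on $\{I_\Psi(p)<B\}$.
\item Suppose that the error of an estimator tends to zero in probability for every $\mu\le3m$ and every $\mu$-equidistributed sequence. Then there is an $m$-equidistributed sequence for which, almost surely, the error has upper limit at least $c_d>0$.
\item For every estimator there are a measure $\mu$ on $[0,1]^d\times\{0,1\}$, with $\norm{p}_\infty\le2^{d+1}$ for all $X\in\calN$, and a $\mu$-equidistributed sequence for which the error does not tend to zero in probability.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:3} is proved in Section~\ref{sec:pf:3}. Part (i) is the converse to Theorem~\ref{thm:1}(b). A known bound on $\int p^2$ or on $\int(e^p-1)$ is insufficient, while one on $\int(e^{p^2}-1)$ is sufficient. The choice $\Psi=0$ shows that it is not enough to know that $p$ is bounded without knowing a bound. Part (ii) rules out almost sure convergence. Applied to a constant law, it also shows that no fixed $X\in\calN$ admits a consistent estimator. Part (iii) shows that atoms in the conditional measures cannot be allowed.

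\subsection{Conclusions}

For generic observations, equidistribution and a known bound on the covariate density are enough to recover the conditional expectation, and \eqref{eq:steep} is the exact extent to which the bound can be weakened to a convex integral. Two questions are not settled here.
\begin{enumerate}
\item Rigid perturbations: the proof uses functions that are constant on pieces of $\Omega$. It does not cover analytic random fields, or finite-dimensional families such as linear projections.
\item Stationary data: Theorem~\ref{thm:1} applies to typical paths of ergodic processes, but the sequences in Theorem~\ref{thm:3} are not constructed as such paths. We have not determined whether the convergence can be almost sure in $X$ for all ergodic data.
\end{enumerate}

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:dim}}\label{sec:pf:dim}

We use the following consequence of the triangle inequality, here and in Section~\ref{sec:pf:split}. Let $u_j$ be finitely many free directions, and let $(s_j)$ be random coefficients, independent of $h$, with entries in $[-\eta,\eta]$. Then
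\begin{equation}\label{eq:TV}
\text{the law of }h+\textstyle\sum_ju_js_j\text{ tends to that of }h\text{ in total variation as }\eta\to0 .
\end{equation}

The lower local dimension of $\mu$ exceeds $d$ almost everywhere. So, up to a null set, $\Omega$ is a countable disjoint union of compact sets $F$ with $\iint_{F\times F}|\omega-\omega'|^{-d}\,d\mu\,d\mu<\infty$. In case (b) we may also require $F,TF,\ldots,T^{d-1}F$ to be disjoint. Both properties in Assumption~\ref{A:3} pass to countable sums of measures, so it suffices to treat $\mu|_F$.

Let $b_0,\ldots,b_{d-1}$ be uniform on $[-\eta,\eta]^D$, independent of each other and of the original random map. A perturbation as in \eqref{eq:TV} gives a map $X'$ whose $l$-th coordinate on $F$ is that of $X$ plus $\langle b_l,\omega\rangle$ in case (a), or plus $\langle b_l,T^l\omega\rangle$ in case (b). Given $X$, the vector $X'(\omega)-X'(\omega')$ then has a density at most $C_\eta|\omega-\omega'|^{-d}$. For a Borel set $P\subset F$ and every $\delta$,
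\[
\E\norm{k_\delta*X'_*(\mu|_P)}_2^2=\iint_{P\times P}\E\,k_{2\delta}\big(X'(\omega)-X'(\omega')\big)\,d\mu\,d\mu
\le C_\eta\iint_{P\times P}\frac{d\mu\,d\mu}{|\omega-\omega'|^{d}} .
\]
By monotone convergence as $\delta\to0$, $X'_*(\mu|_P)$ almost surely has a density $p_P$, and $\E\norm{p_P}_2^2$ obeys the same bound. Along refining finite partitions of $F$ with mesh tending to zero, we get $\E\int\sum_Pp_P^2\to0$. The ratio $p_P(x)/p_F(x)$ is the conditional measure of $P$. Hence the conditional measures of $\mu|_F$ given $X'$ almost surely have no atoms. These are Borel properties of the map, so \eqref{eq:TV} transfers them to $X$. \qed

\subsection{Proof of Lemma~\ref{lem:translate}}\label{sec:pf:translate}

\paragraph{Constants} Choose a cube $Q$ such that $\int_{Q^c}k_\delta(x-z)\,dx\le c$ for all $\delta\le1$ and $z\in[-R-1,R+1]^d$. Put $\theta=c^2/|Q|$. By \eqref{eq:kernel} there is a cube $Q'$ such that $k_\delta(x-z)\le\theta$ for all $x\notin Q'$, all these $z$, and all $\delta>0$. Since $\Psi(t)/t\to\infty$, there is $\Theta>0$ with $B\Theta/\Psi(\Theta)\le c/2$. Put
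\[
\lambda_0=\frac{c}{2\Theta},\qquad\lambda=\min\Big(1,\frac{\lambda_0}{4|Q'|}\Big),\qquad\gamma_n=\frac1{2n}\Big(\frac\lambda{4n}\Big)^n .
\]
We have $\log(1/\gamma_n)=n\log n+O(n)$. Taking $n=\lceil t/\theta\rceil$ along a sequence of $t$ that realizes \eqref{eq:steep}, we find an integer $n$ with
\begin{equation}\label{eq:n}
\Psi(n\theta)\,\gamma_n\lambda_0/4>B .
\end{equation}
Fix this $n$, write $\gamma=\gamma_n$, and choose $\beta>0$ such that
\begin{equation}\label{eq:beta}
\beta\le\theta,\qquad\frac{2n\beta}{\theta}\le\frac{\lambda_0}4,\qquad\frac{16\beta}{(\theta\gamma\lambda_0)^2}\le c .
\end{equation}

\paragraph{A critical bandwidth} The function
\[
\Phi(\delta)=\sum_i\int(k_\delta*\sigma_i-\theta)_+
\]
is continuous and nonincreasing, and it does not involve the $t_i$. Each $\sigma_i$ has mass at most $\beta$, and $k_1\le1$, so $\Phi(1)=0$. Let $\rho=\inf\{\delta>0:\Phi(\delta)\le c\}\in[0,1)$, and let $D(\delta)=\norm{k_\delta*(\tilde\sigma-w*\sigma)}_1$. We will prove
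\begin{gather}
\E\sup_{\delta>\rho}D(\delta)\le5c,\label{eq:above}\\
\PP\big(I_\Psi(k_\rho*\tilde\sigma)\le B\big)\le c\quad\text{if }\rho>0 .\label{eq:below}
\end{gather}
If some $\delta\le\rho$ satisfies $I_\Psi(k_\delta*\tilde\sigma)\le B$, then so does $\rho$. Since $D\le2$, these two estimates imply the lemma.

\paragraph{Proof of \eqref{eq:above}} Fix $\delta\in(\rho,1]$ and let $v_i=\min(k_\delta*\sigma_i,\theta)$. Then
\[
D(\delta)\le2\Phi(\delta)+\norm{Z}_1,\qquad Z:=\sum_i\big(v_i(\cdot-t_i)-w*v_i\big).
\]
By the choice of $Q$, $\int_{Q^c}|Z|\le2c$. At each point, $Z$ is a sum of independent centred variables. So $\E\norm{Z}_2^2\le\sum_i\int v_i^2\le\theta$, and $\E\int_Q|Z|\le(|Q|\theta)^{1/2}=c$. Thus $\E D(\delta)\le5c$. By \eqref{eq:kernel}, $D$ is nonincreasing, and \eqref{eq:above} follows by monotone convergence.

\paragraph{Proof of \eqref{eq:below}} Here $\Phi(\rho)=c$. Put $g_i=k_\rho*\sigma_i$. By superadditivity, $I_\Psi(k_\rho*\tilde\sigma)\ge\sum_iI_\Psi(g_i)$ for all translations. We may therefore assume that this sum is at most $B$. Then
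\[
\sum_i\int_{\{g_i>\Theta\}}g_i\le\frac{B\Theta}{\Psi(\Theta)}\le\frac c2 .
\]
The sets $A_i=\{g_i>\theta\}$ consequently satisfy $c=\Phi(\rho)\le\Theta\sum_i|A_i|+c/2$. Together with Markov's inequality, this gives
\begin{equation}\label{eq:sumA}
\lambda_0\le\sum_i|A_i|\le1/\theta .
\end{equation}
Let $S(x)$ be the number of $i$ with $x\in A_i+t_i$, and let $Y=\int\lfloor S/n\rfloor$. Since $k_\rho*\tilde\sigma\ge\theta S$, superadditivity gives
\begin{equation}\label{eq:IY}
I_\Psi(k_\rho*\tilde\sigma)\ge\Psi(n\theta)\,Y .
\end{equation}

We first bound the mean of $Y$. Let $a_i(x)=\PP(x\in A_i+t_i)$, $a=\sum_ia_i$ and $a^*=\max_ia_i$. These functions vanish outside $Q'$, and $\int a_i=|A_i|$. Since $a_i\le\theta^{-1}k_\rho*w*\sigma_i$, the hypothesis of the lemma gives
\begin{equation}\label{eq:astar}
\max_i|A_i|\le\int a^*\le\beta/\theta .
\end{equation}
We claim that
\begin{equation}\label{eq:point}
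\E\lfloor S(x)/n\rfloor\ge\gamma\,a(x)\quad\text{whenever }a(x)\ge\lambda\text{ and }a^*(x)\le\frac{a(x)}{2n} .
\end{equation}
If $a(x)>2n$, the left side is at least $a(x)/n-1\ge a(x)/(2n)$, which suffices. If $a(x)\le2n$, collect indices one at a time into groups, closing a group as soon as its $a_i(x)$ add up to at least $a(x)/(2n)$. Each group then has sum at most $a(x)/n$, so we obtain $n$ disjoint groups. A given group contains an $i$ with $x\in A_i+t_i$ with probability at least $1-e^{-\lambda/(2n)}\ge\lambda/(4n)$. By independence,
\[
\PP(S(x)\ge n)\ge\Big(\frac\lambda{4n}\Big)^n=2n\gamma\ge\gamma\,a(x).
\]
This proves \eqref{eq:point}. The integral of $a$ over $\{a<\lambda\}$ is at most $\lambda|Q'|\le\lambda_0/4$. Its integral over $\{a^*>a/(2n)\}$ is at most $2n\beta/\theta\le\lambda_0/4$. So \eqref{eq:sumA} and \eqref{eq:point} give $\E Y\ge\gamma\lambda_0/2$.

Changing one $t_i$ changes $Y$ by at most $|A_i|$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM}, with \eqref{eq:sumA} and \eqref{eq:astar}, gives $\operatorname{Var}Y\le\sum_i|A_i|^2\le\beta/\theta^2$. By Chebyshev's inequality and \eqref{eq:beta}, $Y\ge\gamma\lambda_0/4$ with probability at least $1-c$. On that event, \eqref{eq:IY} and \eqref{eq:n} give $I_\Psi(k_\rho*\tilde\sigma)>B$. \qed

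\subsection{Proof of Lemma~\ref{lem:split}}\label{sec:pf:split}

In case (b) we use Rokhlin's lemma for non-invertible maps \cite{HS}. It states that, for an aperiodic measure-preserving map of a standard probability space and any $H$, there is a measurable set $E$ such that $E,T^{-1}E,\ldots,T^{-(H-1)}E$ are disjoint and have total measure as close to $1$ as desired. Let $L=\{d-1,\ldots,H-1\}$. Taking $H$ large, we arrange that the sets $T^{-l}E$ with $l\in L$ have total measure at least $1-c/2$. In case (a), put $T=\mathrm{Id}$, $E=\Omega$, $H=1$ and $L=\{0\}$.

Partition $E$ into finitely many measurable sets $P$ of small diameter. The density of $X_*(\mu|_{T^{-l}P})$ is $p(x)\,\mu(T^{-l}P|x)$. Since $T$ is at most countable-to-one, $T^l_*\mu(\cdot|x)$ has no atoms. An atomless probability measure on a compact metric space gives uniformly small mass to sets of small diameter. By bounded convergence, a fine enough partition satisfies
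\[
\E\int\max_{P,\;l\in L}\mu(T^{-l}P|x)\,p(x)\,dx\le\beta'/2 .
\]
Choose compact sets $F_P\subset P$ with $H\sum_P\mu(P\setminus F_P)\le c/2$. The compact sets $T^{-l}F_P$, for $0\le l<H$, are disjoint. Choose compact neighbourhoods $V_P$ of the $F_P$, so small that the sets $T^{-l}V_P$ are still disjoint and $H\sum_P\mu(V_P\setminus F_P)\le\beta'/2$. Let $\chi_P:\Omega\to[0,1]$ be continuous, equal to $1$ on $F_P$ and to $0$ off $V_P$. For $i=(P,l)$ with $l\in L$, put $\chi_i=\chi_P\circ T^l$. Properties (i) and (ii) follow.

For $0\le l<H$, let $u_{P,l}$ be a free direction equal to $1$ on $T^{-l}V_P$ and to $0$ on the other sets of this family. In case (a), put $X^\eta=X+\sum_Pu_{P,0}\,t_{P,0}$ with independent uniform $t_{P,0}$, and use a single class.

In case (b), let $X^\eta$ be the delay map of $h+\sum_{P,l}s_{P,l}u_{P,l}$, where the $s_{P,l}$ are uniform on $[-\eta,\eta]$, independent of each other and of $h$. For $l\in L$ and $0\le j<d$, the map $T^j$ sends $T^{-l}V_P$ into $T^{-(l-j)}V_P$. So on $T^{-l}V_P$,
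\[
X^\eta=X+t_{P,l},\qquad t_{P,l}=(s_{P,l},s_{P,l-1},\ldots,s_{P,l-d+1}).
\]
Define the class of $(P,l)$ to be $l$ modulo $d$. Distinct vectors in a class involve disjoint sets of the variables $s$, which proves (iii). Property (iv) follows from \eqref{eq:TV}. \qed

\subsection{Proofs of Corollaries~\ref{cor:cond} and \ref{cor:local}}\label{sec:pf:cor}

The distance $W$ is a supremum over the $1$-Lipschitz functions that vanish at a fixed point of $\Omega$. These form a compact subset of $C(\Omega)$. For Corollary~\ref{cor:cond}, choose a finite $\epsilon$-net in this set and apply Theorem~\ref{thm:1} to each of its members, rescaled to $[0,1]$. The bandwidth is the same for all of them. Then let $\epsilon\to0$.

For Corollary~\ref{cor:local}, work on the stated event. Every small fixed $\delta$ has $\sup_Uk_\delta*p<B$, so $\delta_N\to0$. Fix a steep gauge, and a countable family of continuous functions $\chi:\Omega\to[0,1]$ that separates all pairs of disjoint compact sets. Every subsequence has a further subsequence along which, almost surely, $\Err_N\to0$ for all the sequences $\alpha_N=\chi\mu_N$ and $\alpha_N=\chi\mu_N^y$, and all integer bounds. It suffices to prove convergence along this subsequence, for a map $X$ with that property.

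Let $K\subset U$ be compact. Choose $\chi$ in the family that equals $1$ on the preimage of a neighbourhood of $K$, and vanishes off the preimage of a compact set $K'\subset U$. The function $k_{\delta_N}*X_*(\chi\mu_N)$ is at most $B$ on $U$. By \eqref{eq:kernel} it is at most $C_d\operatorname{dist}(K',U^c)^{-d}$ elsewhere. Its $I_\Psi$ is therefore bounded in $N$, and it converges in $L^1$ to $X_*(\chi\mu)$, which equals $p$ on $K$. The contribution of $(1-\chi)\mu_N$ tends to zero uniformly on $K$. So $p_{N,\delta_N}\to p$ in $L^1(K)$. The same argument applies to $\mu_N^y$. Now use \eqref{eq:ratio} and let $K$ increase to $U$. \qed

\subsection{Proof of Theorem~\ref{thm:2}}\label{sec:pf:2}

Write $\nu_N=X_*\mu_N$, and let $\norm{\cdot}_{q,N}$ be the norm of $L^q(\nu_N)$. Regard $G$ as the operator $g\mapsto k_\delta*(g\nu_N)/p_{N,\delta}$. The vector $Gy$ lists the values of $f_{N,\delta}$ at the readings. So the first term of \eqref{eq:objective}, at the minimizer, is $\norm{G(g_N-f_{N,\delta})}_{2,N}^2$. Constants $C$ depend only on $d$ and $\kappa$.

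We use a covering bound that is standard in kernel regression \cite{DK}:
\begin{equation}\label{eq:cover}
\sup_z\int\Big(1+\frac{|x-z|^2}\delta\Big)\frac{k_\delta(x-z)}{p_{N,\delta}(x)}\,d\nu_N(x)\le C .
\end{equation}
To see it, tile $\R^d$ by cubes $Q$ of side $\sqrt\delta$. On $Q$ we have $p_{N,\delta}\ge e^{-d}(\pi\delta)^{-d/2}\nu_N(Q)$, and the suprema of $(1+|x-z|^2/\delta)e^{-|x-z|^2/\delta}$ over the cubes have a bounded sum. Jensen's inequality and \eqref{eq:cover} give
\begin{equation}\label{eq:G}
\norm{Gg}_{2,N}\le C\norm{g}_{2,N},\qquad\norm{Gg-g}_{2,N}\le C\sqrt\delta\,\Lip g .
\end{equation}

Work on the event $\{\norm p_\infty\le B\}$. Passing to subsequences, we may assume that \eqref{eq:strong} holds almost surely, with $\delta_N'=\delta_N$, for $\alpha_N=\mu_N^y$ and for $\alpha_N=\chi\mu_N$ with $\chi$ in a countable dense subset of $C(\Omega;[0,1])$. It then holds for all $\chi\in C(\Omega;[0,1])$. Fix such a map $X$.

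Let $c\in(0,1)$, and choose a Lipschitz function $\varphi:\R^d\to[0,1]$ with $\norm{\varphi-\bar f}_{L^1(\mu_X)}\le c^2$. The functions
\[
v_N=k_{\delta_N}*X_*\big(\mu_N^y-(\varphi\circ X)\mu_N\big)
\]
satisfy $\limsup\norm{v_N}_1\le c^2$. Since $\delta=2\delta_N$, we have $f_{N,\delta}-G\varphi=(k_{\delta_N}*v_N)/p_{N,\delta}$ and $k_{\delta_N}\le2^{d/2}k_\delta$. So \eqref{eq:cover} gives $\norm{f_{N,\delta}-G\varphi}_{1,N}\le C\norm{v_N}_1$. Both functions take values in $[0,1]$, and with \eqref{eq:G} we obtain
\begin{equation}\label{eq:insample}
\limsup\norm{f_{N,\delta}-\varphi}_{2,N}\le Cc .
\end{equation}

The integral operator of the Gaussian kernel $\kappa$ on $L^2(\mu_X)$ is self-adjoint and injective, so it has dense range. Choose a bounded continuous $\psi$ such that $\int\kappa(\cdot,x)\psi(x)\,d\mu_X(x)$ is within $c$ of $\varphi$ in $L^2(\mu_X)$. The trial coefficients $\psi(x_j)/M$ give functions that converge uniformly to this integral, and their penalty in \eqref{eq:objective} tends to zero. By \eqref{eq:G} and \eqref{eq:insample}, the minimum of \eqref{eq:objective} is at most $Cc^2$ for large $N$. Hence
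\[
\norm{G(g_N-f_{N,\delta})}_{2,N}\le Cc,\qquad\sqrt\delta\,\Lip g_N\le C\sqrt{\delta M}\,|a|\le Cc .
\]
Now write
\[
g_N-\varphi=(g_N-Gg_N)+G(g_N-f_{N,\delta})+G(f_{N,\delta}-\varphi)+(G\varphi-\varphi).
\]
The preceding bounds give $\limsup\norm{g_N-\varphi}_{2,N}\le Cc$. Consequently
\[
\int|g_N-\varphi|\,p_{N,\delta_N}\le\norm{g_N-\varphi}_{1,N}+C\sqrt\delta\,\Lip(g_N-\varphi)\le Cc+o(1).
\]
Since $p_{N,\delta_N}\to p$ in $L^1$, we get $\limsup\int\min(1,|g_N-\bar f|)\,d\mu_X\le Cc$. Let $c\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:3}}\label{sec:pf:3}

We use the splicing argument of \cite{MKN}, in the following form.

\begin{lemma}\label{lem:splice}
Let $m_j\to m_0$ weakly be probability measures on $\Omega$. For each $j\ge1$, let $\mathcal P_j$ be a property that holds for all sufficiently long initial segments of every $m_j$-equidistributed sequence. Then there are an $m_0$-equidistributed sequence and integers $N_1<N_2<\cdots$ such that its first $N_j$ terms have property $\mathcal P_j$.
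\end{lemma}

\begin{proof}
Choose an $m_j$-equidistributed sequence $\omega^{(j)}$, and $\ell_j$ such that its empirical measures after time $\ell_j$ are within $1/j$ of $m_j$ in the distance $W$. Given the first $N_{j-1}$ terms, append $\omega^{(j)}$. The result is $m_j$-equidistributed. So we can cut it at a length $N_j>\max(N_{j-1},j\ell_{j+1})$ at which $\mathcal P_j$ holds and the empirical measure is within $1/j$ of $m_j$. At a time between $N_j$ and $N_{j+1}$, the empirical measure is a convex combination of the one at time $N_j$ and that of an initial segment of $\omega^{(j+1)}$. The latter either is within $1/j$ of $m_{j+1}$ or has weight at most $1/j$. Hence the empirical measures converge to $m_0$.
\end{proof}

Below, $q_j$ is the density of $X_*m_j$, and $\bar f_j$ is the conditional expectation under $m_j$. Positive constants $c,C$ depend only on $d$ and, in part (i), on $\Psi$. In parts (i) and (ii) we take $m_0=m$ and put $r=y-\bar f_0(X)$. Then $X_*(rm)=0$. By \eqref{eq:joint}, for $s>0$ and $k\ge1$,
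\begin{equation}\label{eq:small}
m\{|r|<s\}+m\{|\sin kX_1|<s\}\le Cs ,
\end{equation}
where $X_1$ is the first coordinate of $X$.

\paragraph{Proof of (i)} There is an integer $L\ge1$ with $\Psi(t)\le t^{Lt}$ for large $t$. Divide $\Omega$ into cubes of side $1/j$. Draw $n=2^{d+1}Lj^d$ of them, $Q_1,\ldots,Q_n$, uniformly and independently of each other and of $X$. With $m_Q$ the uniform probability measure on $Q$, put
\[
m_j=\frac12m+\frac1{2n}\sum_{i=1}^nm_{Q_i} .
\]
Then $W(m_j,m)\to0$ in probability. We first fix $X\in\calN$ and average over the cubes.

By \eqref{eq:joint}, the density $b_Q$ of $X_*m_Q$ is at most $2^dj^d$. It vanishes off a set of volume $Cj^{-d}$. So $S(x)=n^{-1}\sum_ib_{Q_i}(x)$ is a sum of independent terms in $[0,1/(2L)]$, with mean $q_0(x)\le2^d$. Chernoff's bound, and expansion of the fourth power, give
\[
\PP(S(x)\ge t)\le(2^de/t)^{2Lt}\quad(t\ge2^de),\qquad\E S(x)^4\le Cq_0(x).
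\]
Since $q_j=(q_0+S)/2$ vanishes off $V$, it follows that
\begin{equation}\label{eq:moments}
\E\,I_\Psi(q_j)\le C_1,\qquad\E\int_{\{q_0>0\}}q_j^4/q_0\le C .
\end{equation}

Let $b_Q^r$ be the density of $X_*(r\,m_Q)$. Its average over $Q$ is zero. With $\Delta=\bar f_j-\bar f_0$ we have $2\Delta q_j=n^{-1}\sum_ib^r_{Q_i}$. On the part of a fibre of $X$ that lies in $Q$, the function $r$ varies by at most $1/j$. So for large $j$, by \eqref{eq:small},
\[
\E\norm{b^r_{Q_1}}_1\ge\int|r|\,dm-\frac1j\ge c .
\]
The bound on the support then gives $\E\norm{b^r_{Q_1}}_2^2\ge cj^d$, and by independence $\E\int\Delta^2q_j^2\ge c$. Also $q_j=0$ almost everywhere on $\{q_0=0\}$. The Cauchy--Schwarz inequality, \eqref{eq:moments} and $|\Delta|\le1$ now give
\[
\E\int|\Delta|\,q_0\ge\E\int\Delta^4q_0\ge c_1>0 .
\]

Let $B>\max\big(2C_1/c_1,\ \Psi(2^d)|V|\big)$. Then $I_\Psi(q_0)<B$ always, and $\PP(I_\Psi(q_j)\ge B)\le c_1/2$. These bounds are uniform in $X$. By Fubini's theorem, with probability at least $c_1/4$ the cubes are such that
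\begin{equation}\label{eq:far}
\E_X\Big[\norm{\bar f_j-\bar f_0}_{L^1(q_0)}\,\mathbf 1\{I_\Psi(q_j)<B\}\Big]\ge c_1/4 ,
\end{equation}
where $\E_X$ averages over $X$ alone. We can therefore fix non-random measures $m_j\to m$ that satisfy \eqref{eq:far} for all large $j$. Each has a bounded density.

If the estimator fails for some $m_j$, we are done. Otherwise, since $q_0\le2q_j$, Lemma~\ref{lem:splice} applies to the property
\[
\E_X\Big[\norm{F_N-\bar f_j}_{L^1(q_0)}\,\mathbf 1\{I_\Psi(q_j)<B\}\Big]\le c_1/8 .
\]
It yields an $m$-equidistributed sequence whose mean error at time $N_j$ is at least $c_1/8$ for all large $j$. For $\mu=m$ the event $\{I_\Psi(p)<B\}$ is certain, so this proves (i).

\paragraph{Proof of (ii)} By \eqref{eq:small}, $\int r^2\sin^2(kX_1)\,dm\ge2c_2>0$ for all $k\ge1$ and $X\in\calN$. For each integer $k\ge1$, choose a finite $c_2/k$-net of $\calN$ in the uniform norm. For $X'$ in this net, let $m_{k,X'}$ be the probability measure proportional to $(1+\frac12y\sin kX_1')\,m$. It lies between $m/3$ and $3m$. List all these measures as $m_1,m_2,\ldots$ in order of increasing $k$. Since $\partial X_1'/\partial z_1\ge1/2$ and second derivatives are bounded, integration by parts in $z_1$ shows that $m_j\to m$ weakly.

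Given $X\in\calN$ and $k$, choose $X'$ in the net within $c_2/k$ of $X$, and let $m_j=m_{k,X'}$. The function $r$ is orthogonal in $L^2(m)$ to all functions of $X$. Therefore
\[
3\norm{\bar f_j-\bar f_0}_{L^1(q_0)}\ge\int r\sin(kX_1)\,dm_j\ge\frac13\Big(\int r^2\sin^2(kX_1)\,dm-c_2\Big)\ge\frac{c_2}3 .
\]
So every $X\in\calN$ has $\norm{\bar f_j-\bar f_0}_{L^1(q_0)}\ge c_2/9$ for infinitely many $j$. Apply Lemma~\ref{lem:splice} to the property $\E\norm{F_N-\bar f_j}_{L^1(q_0)}\le2^{-j}$. Along the resulting sequence, $\norm{F_{N_j}-\bar f_j}_{L^1(q_0)}\to0$ almost surely. Hence the upper limit of the error is almost surely at least $c_2/9$.

\paragraph{Proof of (iii)} Let $m_0$ be uniform on the two sheets $[0,1]^d\times\{0,1\}$, and let $m_j=(1+\frac12y\sin2\pi jz_1)\,m_0$. Then $m_j\to m_0$ weakly, and $q_0/2\le q_j\le2^{d+1}$. By the contraction principle, each $x\in[\frac14,\frac34]^d$ has exactly one preimage on each sheet. On this cube, the contributions $q^{(0)},q^{(1)}$ of the two sheets to $q_0$ lie between positive constants. Let $(z,1)$ be the preimage on the upper sheet, and $s=\frac12\sin2\pi jz_1$. Then
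\[
|\bar f_j(x)-\bar f_0(x)|=\frac{q^{(0)}q^{(1)}\,|s|}{\big(q^{(0)}+q^{(1)}\big)\big(q^{(0)}+(1+s)q^{(1)}\big)}\ge c\,|s| .
\]
These points $z$ fill a set of volume at least $c$. So $\norm{\bar f_j-\bar f_0}_{L^1(q_0)}\ge c_3>0$ for all $j\ge1$ and $X\in\calN$. Either the estimator fails for some $m_j$, or Lemma~\ref{lem:splice}, applied to the property $\E\norm{F_N-\bar f_j}_{L^1(q_0)}\le c_3/2$, shows that it fails for $m_0$. \qed

\end{document}
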